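# Transience of Partially Implicit Langevin Schemes for Geometrically Ergodic Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Casella, Roberts and Stramer showed that, for a family of light tailed one-dimensional targets, the stochastic θ-scheme with θ ≥ 1/2 inherits geometric ergodicity from the Langevin diffusion. We ask how far this extends, for unadjusted schemes with Gaussian noise. We consider targets $\pi\propto e^{-U}$ for which the diffusion has a spectral gap and the Hessian of $U$ is bounded below, so that the scheme is well defined for small steps. In one dimension, inheritance holds for every such target when θ ≥ 1/2 and the step is small. In every higher dimension it fails. Given $\delta_0$, we construct a single smooth target for which the scheme tends to infinity almost surely, for all $\theta\in[0,1]$, all step sizes $\delta\le\delta_0$ and all starting points. The lower bound on the Hessian can be arbitrarily close to zero, and the Hessian can grow arbitrarily slowly. A second example, in dimension at least three, is an arbitrarily small uniform perturbation of a convex potential. The cause is a ratchet effect, driven by the irreversibility of the scheme.

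KEY WORDS: Langevin diffusions; implicit Euler schemes; geometric ergodicity; transience; Poincaré inequality

AMS Subject Classifications: 60J60, 60J05, 65C30

## 1 Introduction

The Euler discretisation of a geometrically ergodic Langevin diffusion can be transient for every step size (Roberts and Tweedie, 1996). Implicitness is the classical remedy (Mattingly et al., 2002). Casella, Roberts and Stramer (2011) found how much of it is needed: for the densities proportional to $\exp(-\gamma|x|^{d+2})$ on the line, with $d>0$, the θ-scheme is geometrically ergodic exactly when θ ≥ 1/2.

Later work has extended this to several dimensions. Hodgkinson et al. (2021) treat potentials with Lipschitz gradient under the dissipativity condition $\liminf x\cdot\nabla U(x)/|x|^2>0$. Li, Liu and Wang (2025) study θ = 1 by reflection coupling. Li, Liu and Xiao (2026) allow superlinear, strongly monotone coefficients, and Dobson et al. (2026) treat the related implicit midpoint rule for convex dissipative potentials. All the positive results known to us use convexity or dissipativity in the tails. We examine whether geometric ergodicity of the diffusion is enough by itself.

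### 1.1 The problem

Let $\pi\propto e^{-U}$ be a probability density on $\mathbb R^m$, with $U\in C^2$. The Langevin diffusion is
$$dl_t=-\tfrac12\nabla U(l_t)\,dt+dW_t. \tag{1}$$
For $\theta\in[0,1]$, $\hat\theta=1-\theta$ and $\delta>0$, the θ-scheme is
$$L_{n+1}=L_n-\tfrac{\delta}{2}\big(\theta\nabla U(L_{n+1})+\hat\theta\,\nabla U(L_n)\big)+\sqrt\delta\,\xi_{n+1}, \tag{2}$$
where the $\xi_n$ are independent standard normal vectors. This is the scheme UPILA1 of Casella et al. (2011). We make two assumptions.

**(S)** $\nabla^2U\succeq-KI$ for some $K\ge0$.

**(P)** For some $C$, $\operatorname{Var}_\pi(f)\le C\int|\nabla f|^2d\pi$ for all bounded Lipschitz $f$.

Condition (S) is the usual one-sided Lipschitz condition, which makes (2) uniquely solvable for small δ. The Poincaré inequality (P) says that (1) has a spectral gap. By reversibility, this is equivalent to geometric ergodicity (Roberts and Tweedie, 2001).

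Do (S) and (P) imply that (2) is geometrically ergodic, at least for suitable θ and small δ?

### 1.2 The motivating example

Consider a narrow, tilted channel in the plane,
$$\Phi(x,y)=\kappa x+\frac{y^2}{2\epsilon^2}+\omega(x,y/\epsilon), \tag{3}$$
where ω is small and periodic in $x$. When $\kappa>0$ the diffusion drifts downhill, to the left.

Now run the scheme with δ comparable to $\epsilon^2$. The variable $y/\epsilon$ equilibrates quickly and exerts a mean force on $x$. For the diffusion, this force is the derivative of a periodic free energy and averages to zero over a period. For the scheme, we shall see that it can have a positive average. If κ is small, the scheme then climbs the channel at positive speed.

The mean force depends on δ and ε only through $\delta/\epsilon^2$, and the lower bound on $\nabla^2\Phi$ does not depend on ε. A single target satisfying (S) can therefore contain a channel for every small step size.

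### 1.3 Scope of the paper

The answer to the question is yes for $m=1$ (Theorem 1) and no for every $m\ge2$ (Theorem 2). For $m\ge3$ it remains no for targets arbitrarily close to log-concave ones (Theorem 3). In these examples neither changing θ nor decreasing δ restores recurrence, although the implicit equation is solved exactly.

The closest earlier negative result is that of Li, Abdulle and E (2008). They show that implicit methods give the wrong averaged dynamics in fast–slow systems when the step is much larger than the fast time scale. Roberts et al. (1998) show, for general Markov chains, that small perturbations can destroy geometric ergodicity. We know of no published example of a fixed target satisfying (S) and (P) for which the fully implicit scheme is transient at all small steps.

Two ideas come from elsewhere. Katsoulakis et al. (2014) quantify the irreversibility of numerical schemes. That irreversible media can drive ratchets and exert non-gradient mean forces is familiar in physics (Reimann, 2002; Basu et al., 2015).

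Section 2 collects basic facts about the scheme. Section 3 states the results and proves the one-dimensional theorem. Section 4 analyses the channel (3), and Section 5 builds the targets. Section 6 concludes.

## 2 Partially Implicit Langevin Schemes

Put $h=\delta/2$ and
$$F(x)=x+\theta h\nabla U(x),\qquad G(x)=x-\hat\theta h\nabla U(x).$$
Then (2) reads $F(L_{n+1})=G(L_n)+\sqrt{2h}\,\xi_{n+1}$. We call the scheme *well defined* if (S) holds with $hK<1$. In that case $F$ is the gradient of a strongly convex function, hence a diffeomorphism, and the transition density is
$$q(x,x')=(4\pi h)^{-m/2}\exp\Big(-\frac{|F(x')-G(x)|^2}{4h}\Big)\det DF(x'). \tag{4}$$
It is positive and continuous. The chain is therefore irreducible and aperiodic, and compact sets are small.

The chain $Z_n=F(L_n)$ is a split-step scheme:
$$Z_{n+1}=T(Z_n)+\sqrt{2h}\,\xi_{n+1},\qquad T=G\circ F^{-1}. \tag{5}$$
For θ = 1 it is the split-step backward Euler scheme of Mattingly et al. (2002). Since $F$ is a homeomorphism, our theorems hold for $Z$ as well as for $L$.

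By Theorem 15.0.1 of Meyn and Tweedie (1993), both chains are geometrically ergodic if there is a continuous $V$, bounded below by a positive constant, such that $PV(z)=\mathbb E(V(Z_1)\mid Z_0=z)$ is locally bounded and
$$\limsup_{|z|\to\infty}PV(z)/V(z)<1. \tag{6}$$
For transience we use the following standard argument.

**Lemma 1.** *If a well defined scheme satisfies $|L_n|\to\infty$ with positive probability from one starting point, then it does so almost surely from every starting point.*

PROOF: Let $p(x)$ be the probability of escape from $x$. Then $p(x)=\int q(x,x')p(x')\,dx'$. Hence $\{p>0\}$ has positive Lebesgue measure, and by (4) $p$ is bounded away from zero on compact sets. By Lévy's zero–one law, $p(L_n)\to0$ almost surely on the event of no escape. On that event, however, the chain visits some compact set infinitely often. So the event is null. □

## 3 Ergodic Properties of the Schemes

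### 3.1 Inheritance in one dimension

**Theorem 1.** *Let $m=1$ and assume (S) and (P). There is $\delta_0>0$ such that (2) is geometrically ergodic for all $\theta\in[\frac12,1]$ and $0<\delta\le\delta_0$.*

No symmetry or growth condition is imposed, and $U'$ may change sign infinitely often. The proof rests on the following lemma.

**Lemma 2.** *Under the assumptions of Theorem 1 there are constants $M,r,c>0$, a bounded function $\beta\le M$ on $[2,\infty)$ and an increasing $f\in C^3(\mathbb R)$ such that:*

1. *$U'\ge-M$ on $[0,\infty)$;*
2. *$\beta(z)\le U'(x)$ whenever $z\ge2$ and $|x-z|\le r$;*
3. *$f(z)-z$, $f'$, $f''$ and $f'''$ are bounded, and $f''-\beta f'\le-c$ on $[2,\infty)$.*

PROOF: See the Appendix.

PROOF OF THEOREM 1: Let $\tilde f$ be the function given by Lemma 2 for the reflected potential $U(-x)$. Put
$$V=V_++V_-,\qquad V_+(z)=e^{af(z)},\qquad V_-(z)=e^{a\tilde f(-z)}.$$
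We verify (6) as $z\to+\infty$, for all small $a>0$ and then all small $h$. Reflection gives the other tail.

Assume $hK<1$ and $hM\le r$. Let $x=F^{-1}(z)$, which tends to $+\infty$ with $z$. If $U'(x)\ge M$ then $U'(x)\ge\beta(z)$. Otherwise $|x-z|\le hM\le r$, and the same inequality holds by statement 2. Thus
$$T(z)=z-hU'(x)\le z-h\beta(z).$$

For small $a$ we have $V_+''-\beta V_+'\le-\frac12acV_+$ on $[2,\infty)$. The first three derivatives of $V_+$ at $z+t$ are bounded by $CV_+(z)e^{C|t|}$. Since $V_+$ is increasing, Taylor's formula gives
$$PV_+(z)\le\mathbb E\,V_+\big(z-h\beta(z)+\sqrt{2h}\,\xi\big)\le\big(1-\tfrac12ach+Ch^{3/2}\big)V_+(z),$$
where $C$ does not depend on $z$, θ or $h\le1$. The factor is less than one for small $h$.

It remains to control jumps into the other tail. Since θ ≥ 1/2,
$$T(z)+z=2x+(2\theta-1)hU'(x)\ge2x-hM\to\infty.$$
Hence $PV_-(z)\le Ce^{-aT(z)}=o(e^{az})=o(V_+(z))$. This proves (6). □

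### 3.2 Transience in higher dimensions

**Theorem 2.** *Let $m\ge2$, $\eta>0$ and $\delta_0>0$. Let $\rho:[0,\infty)\to[1,\infty)$ be nondecreasing and unbounded. There is a density $\pi\propto e^{-U}$, with $U\in C^\infty(\mathbb R^m)$, such that:*

*(a) π satisfies (P), and $\nabla^2U\succeq-\eta I$;*

*(b) for every $\theta\in[0,1]$ and $0<\delta\le\delta_0$, the scheme (2) is well defined and $|L_n|\to\infty$ almost surely from every starting point;*

*(c) $\nabla^2U(z)\preceq\rho(|z|)I$ for all $z$.*

**Theorem 3.** *Let $m\ge3$, $\eta>0$ and $\delta_0>0$. There is a density $\pi\propto e^{-U}$, with $U\in C^\infty(\mathbb R^m)$, which satisfies (a) and (b) of Theorem 2 and for which $\sup|U-U_0|\le\eta$ for some convex $U_0$.*

Both theorems are proved in Section 5.

**Remark 1.** Neither theorem holds with $\eta=0$, by a standard argument. Suppose $U$ is convex, so that $U(x)\ge c|x|-C$ for some $c>0$. Convexity gives $\nabla U(x)\cdot(x-e)\ge U(x)-U(e)$ for all unit vectors $e$. With $z=F(x)$, it follows that
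$$x\cdot\nabla U(x)\ge|\nabla U(x)|+c|x|-C'\ge c'|z|-C'.$$
For θ ≥ 1/2 we have $|T(z)|^2\le|z|^2-2h\,x\cdot\nabla U(x)$. Hence $\mathbb E(|Z_1|\mid Z_0=z)\le|z|-c''$ for some $c''>0$ and all large $|z|$. By Gaussian concentration, $V(z)=e^{a|z|}$ satisfies (6) for small $a$. So the scheme is geometrically ergodic for every δ.

The table summarises the position under (S) and (P), with G.E. standing for geometrically ergodic. The column θ < 1/2 follows already from Lemma 2 of Casella et al. (2011).

| Target | θ < 1/2 | θ ≥ 1/2 |
|---|---|---|
| $U$ convex, any $m$ | may be transient | G.E. for all δ |
| $m=1$ | may be transient | G.E. for small δ |
| $m\ge2$ | may be transient | may be transient for all $\delta\le\delta_0$ |
| $m\ge3$, $U$ within η of convex | may be transient | may be transient for all $\delta\le\delta_0$ |

## 4 The Scheme in a Periodic Channel

### 4.1 Notation and basic properties

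Fix $0<\eta\le\frac12$. A *profile* is a smooth function $\omega(x,u)$ which is $2\pi$-periodic in $x$, vanishes for large $|u|$, and has all partial derivatives of orders 0, 1 and 2 bounded by η.

The Hessian of the channel potential (3), evaluated on the vector $(a,\epsilon b)$, equals
$$b^2+\omega_{xx}a^2+2\omega_{xu}ab+\omega_{uu}b^2\ \ge\ \tfrac12b^2-|ab|-\tfrac12a^2\ \ge\ -a^2. \tag{7}$$
So the recursion (2) for Φ is uniquely solvable for $h<1$, whatever the value of ε. Put
$$u=y/\epsilon,\qquad \tau=h/\epsilon^2,\qquad w^x(u)=\tfrac12u^2+\omega(x,u).$$
In these variables the recursion is
$$\begin{aligned}
x_{n+1}&=x_n-h\big\{\kappa+\theta\omega_x(x_{n+1},u_{n+1})+\hat\theta\omega_x(x_n,u_n)\big\}+\sqrt{2h}\,\xi^{(1)}_{n+1},\\
u_{n+1}&=u_n-\tau\big\{\theta(w^{x_{n+1}})'(u_{n+1})+\hat\theta(w^{x_n})'(u_n)\big\}+\sqrt{2\tau}\,\xi^{(2)}_{n+1}.
\end{aligned}\tag{8}$$
We regard $(\theta,\tau,h,\kappa)$ as the parameters, with $(\theta,\tau)$ in the compact set $\mathcal K=[0,1]\times[\frac14,\frac12]$.

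We first freeze $x$. Let $w$ be a smooth function on $\mathbb R$, equal to $u^2/2$ outside a compact set, with $\frac12\le w''\le\frac32$. The *transverse chain* for $w$ is the one-dimensional θ-scheme for $w$ with τ in place of $h$. Its maps satisfy $F'\ge1+\theta/8$ and $0<G'\le1-\hat\theta/8$. Each step is therefore a contraction with constant at most $8/9$. So the chain has a unique invariant law, and a stationary version $(u_n)_{n\in\mathbb Z}$ which is a function of the past noise.

Changing $w$ to another such function $w+p$ moves the result of one step by at most $\tau\|p'\|_\infty$. The two stationary versions, driven by the same noise, therefore satisfy
$$|\tilde u_n-u_n|\le9\tau\|p'\|_\infty. \tag{9}$$

Let $\mu^x$ be the invariant law for $w^x$. The *mean force* is
$$A(x)=-\int\omega_x(x,u)\,\mu^x(du).$$
It is periodic, and continuous by (9). We write $\bar A$ for its average over a period.

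### 4.2 The mean force

The next lemma is the key step. Its proof shows that the linear response of the transverse chain is symmetric, as in Onsager's reciprocal relations, only if that chain is reversible.

**Lemma 3.** *For every $(\theta,\tau)\in\mathcal K$ there is a profile with $\bar A>0$.*

PROOF: Take a nonzero $\omega_0\in C_c^\infty(\mathbb R)$ whose derivatives of orders 0, 1 and 2 are bounded by $\eta/2$. Let $w=u^2/2+\omega_0$. In this proof $F$, $G$, $q$, the invariant law μ and the transition operator $P$ refer to the transverse chain for $w$. Inner products and adjoints are taken in $L^2(\mu)$. Put
$$J=\frac1{F'},\qquad S=\frac{G'}{F'}=1-\frac{\tau w''}{1+\theta\tau w''}\in(0,\tfrac89].$$

*Step 1: the chain is not reversible.* By (4), μ has a smooth positive density $\mu(u)$. If $P=P^*$, then $\mu(u)q(u,u')$ is symmetric in $(u,u')$. Applying $\partial_u\partial_{u'}$ to its logarithm gives
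$$G'(u)F'(u')=G'(u')F'(u).$$
Thus $S$ is constant, and so is $w''$. This contradicts the choice of $\omega_0$. Hence $P\ne P^*$.

*Step 2: linear response.* Let $p\in C_c^\infty(\mathbb R)$ have $C^2$ norm $O(\alpha)$, with α small. Let $\Delta_n=\tilde u_n-u_n$ as in (9), so that $\Delta_n=O(\alpha)$. Subtracting the two recursions and expanding gives
$$F'(u_{n+1})\Delta_{n+1}+\theta\tau p'(u_{n+1})=G'(u_n)\Delta_n-\hat\theta\tau p'(u_n)+O(\alpha^2).$$
The bound on the error is deterministic, because $w'''$ is bounded. Put $D_n=F'(u_n)\Delta_n+\theta\tau p'(u_n)$. Since $\theta G'+\hat\theta F'=1$,
$$D_{n+1}=S(u_n)D_n-\tau(Jp')(u_n)+O(\alpha^2).$$
The $D_n$ are bounded and $S\le8/9$, so
$$D_0=-\tau\sum_{k\ge1}(Jp')(u_{-k})\prod_{i=1}^{k-1}S(u_{-i})+O(\alpha^2).$$

Regard $S$ as a multiplication operator, and define
$$R=\sum_{k\ge1}(PS)^{k-1}P=(I-PS)^{-1}P,\qquad
\Gamma(p,\psi)=\theta\langle Jp',\psi'\rangle+\langle Jp',R(J\psi')\rangle.$$
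Fix $\psi\in C_c^\infty(\mathbb R)$. Using $\Delta_0=J(u_0)\{D_0-\theta\tau p'(u_0)\}$ and the Markov property, we obtain
$$\mathbb E\psi(\tilde u_0)-\mathbb E\psi(u_0)=\mathbb E[\psi'(u_0)\Delta_0]+O(\alpha^2)=-\tau\Gamma(p,\psi)+O(\alpha^2). \tag{10}$$

*Step 3: Γ is not symmetric.* Multiplying out shows that
$$R-R^*=(I-PS)^{-1}(P-P^*)(I-SP^*)^{-1},$$
which is nonzero by Step 1.

The derivatives of $C_c^\infty$ functions are the $C_c^\infty$ functions with zero Lebesgue integral. These approximate any $C_c^\infty$ function uniformly, since its integral can be cancelled by a low, wide bump. As $J$ is bounded above and away from zero, the functions $J\phi'$ with $\phi\in C_c^\infty$ are dense in $L^2(\mu)$. The first term of Γ is symmetric, so we can choose $\phi,\psi\in C_c^\infty$ with
$$\Gamma(\phi,\psi)>\Gamma(\psi,\phi).$$

*Step 4: the profile.* Let
$$p^x=\alpha(\phi\cos x+\psi\sin x),\qquad \omega(x,u)=\omega_0(u)+p^x(u).$$
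This is a profile when α is small. By (10), uniformly in $x$,
$$A(x)=-\int\partial_xp^x\,d\mu+\tau\Gamma(p^x,\partial_xp^x)+O(\alpha^3).$$
The first term averages to zero over a period. Hence
$$\bar A=\tfrac12\tau\alpha^2\{\Gamma(\phi,\psi)-\Gamma(\psi,\phi)\}+O(\alpha^3),$$
which is positive for small $\alpha>0$. □

### 4.3 The velocity

The chain (8) commutes with translation of $x$ by $2\pi$. It therefore induces a Feller chain, with positive transition density, on the cylinder $\mathbb T\times\mathbb R$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$. The second line of (8) gives
$$|u_{n+1}|\le\tfrac45|u_n|+1+|\xi^{(2)}_{n+1}|.$$
By the Krylov–Bogolyubov argument there is an invariant law ν on the cylinder with $\int u^4d\nu\le15^4$. It is unique because the density is positive. By the ergodic theorem, from ν-almost every starting point we have, almost surely,
$$\frac{x_n}{n}\to hv,\qquad\frac{u_n^4}{n}\to0,\qquad\text{where } v=-\kappa-\int\omega_x\,d\nu. \tag{11}$$
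We call $v$ the *velocity*.

**Lemma 4.** *There are a finite set Ω of profiles and constants $h_0\in(0,\frac14]$ and $\kappa_0\in(0,1]$ with the following property. For each $(\theta,\tau)\in\mathcal K$, some $\omega\in\Omega$ has positive velocity for all $0<h\le h_0$ and $0\le\kappa\le\kappa_0$.*

PROOF: We use an averaging argument in the style of Kurtz (1992). Fix $(\theta,\tau)$ and the profile given by Lemma 3. Consider any sequence of parameters $(\theta_k,\tau_k,h_k,\kappa_k)\to(\theta,\tau,0,0)$, with invariant laws $\nu_k$ and velocities $v_k$. We show that $v_k$ has a positive limit.

The $\nu_k$ are tight. Let $\nu_\infty$ be the limit of a subsequence, and let $\bar\nu$ be its marginal on $\mathbb T$. Along a further subsequence, the stationary vectors $(x_0,u_0,\xi_1,x_1,u_1)$ converge in law. In the limit, $\xi_1$ is independent of $(x_0,u_0)$, and both $(x_0,u_0)$ and $(x_1,u_1)$ have law $\nu_\infty$. Moreover (8) gives $x_1=x_0$, and shows that $u_1$ is obtained from $u_0$ by one step of the transverse chain for $w^{x_0}$. That chain has only one invariant law, so
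$$\nu_\infty(dx,du)=\bar\nu(dx)\,\mu^x(du).$$
In particular $v_k\to\int A\,d\bar\nu$ along the subsequence.

Next let $f\in C^2(\mathbb T)$. Stationarity, Taylor's formula and the first line of (8) give
$$0=h_k^{-1}\,\mathbb E[f(x_1)-f(x_0)]=\int(f''-\omega_xf')\,d\nu_k+o(1).$$
In the implicit term we have replaced $f'(x_0)\omega_x(x_1,u_1)$ by $f'(x_1)\omega_x(x_1,u_1)$, at a cost of $O(\sqrt{h_k})$ in expectation. Passing to the limit,
$$\int(f''+Af')\,d\bar\nu=0.$$

Since $\bar A>0$, the function
$$g(x)=\int_{-\infty}^x\exp\Big(-\int_t^xA\Big)dt$$
is finite, positive and periodic, and $g'+Ag=1$. Let $\bar g$ be its average over a period, and choose $f$ with $f'=g-\bar g$. The last identity becomes $\int A\,d\bar\nu=1/\bar g$. This value does not depend on the subsequence, so $v_k\to1/\bar g>0$.

The velocity of this profile is therefore positive for all parameters with $h>0$ in some neighbourhood of $(\theta,\tau,0,0)$. The lemma follows from the compactness of $\mathcal K$. □

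## 5 Construction of the Targets

### 5.1 Preliminaries

If $L$ is the scheme for $U$ with step δ, then $\lambda L$ is the scheme for $U(\cdot/\lambda)$ with step $\lambda^2\delta$. For $\lambda\ge1$, this rescaling preserves (P), property (c) and the distance from the convex functions. It divides the lower bound on the Hessian by $\lambda^2$. It is thus enough to obtain $\nabla^2U\succeq-2I$ and transience for $h\le h_0$. Since independent standard normal coordinates can be appended, we may take $m=2$ in Theorem 2 and $m=3$ in Theorem 3. We may also assume $\eta\le\frac12$.

We use three known facts about (P).

- It is preserved by products, and by bounded perturbations of $U$ (Holley and Stroock, 1987).
- It holds for log-concave densities (Bobkov, 1999).
- It holds if some smooth $V\ge1$ satisfies $\Delta V-\nabla U\cdot\nabla V\le-cV$ outside a ball, with $c>0$ (Bakry et al., 2008, Theorem 1.4).

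List as $(\epsilon_j,\omega_j)$, $j\ge1$, all pairs with $\epsilon^2\in\{1,\frac12,\frac14,\dots\}$ and $\omega\in\Omega$. Given θ and $h\le h_0$, some power of two puts $h/\epsilon^2$ in $[\frac14,\frac12]$. By Lemma 4, one of the pairs then has positive velocity for every tilt in $[0,\kappa_0]$. We call its index *active*.

Let $e_j\in\mathbb R^2$ be the unit vector at angle $2^{-j}$, and let $\gamma_j=2^{-j-3}$. In any term with index $j$, we write $(x,y)$ for the coordinates of $z\in\mathbb R^2$ along $e_j$ and $e_j^\perp$. The scheme is unaffected by this rotation. The cones
$$\mathcal C_j=\{x>0,\ |y|\le\gamma_jx\}$$
are disjoint. Put $B(z)=\sqrt{1+|z|^2}$.

Suppose that $U$ agrees with a channel potential on an open set, up to a constant. By uniqueness of the implicit step, a path of the channel chain which stays in that set is also the path of the scheme for $U$ with the same noise. By Lemma 1, it suffices to show that such a path escapes to infinity with positive probability.

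### 5.2 A target in the plane

PROOF OF THEOREM 2: Let ζ be a smooth even function which equals 1 on $[-\frac12,\frac12]$, vanishes outside $(-1,1)$, is nonincreasing on $[0,\infty)$, and has $|\zeta'|\le4$. Define $H$ by $H(0)=H'(0)=0$ and $H''(t)=\zeta(t/2)$. Then $H$ is even and convex, $H(t)=t^2/2$ on $[-1,1]$, and $H'$ and $tH''$ are bounded.

Let $r_j\ge4/\gamma_j^2$ be radii, to be chosen large. For $x>0$ put
$$\chi_j=\zeta\Big(\frac{y}{\gamma_jx}\Big)\Big\{1-\zeta\Big(\frac{x}{2r_j}\Big)\Big\},\qquad M_j=xH(t),\qquad t=\frac{y}{\epsilon_j\sqrt x},$$
and put $\chi_j=0$ for $x\le0$. The support of $\chi_j$ lies in $\mathcal C_j\cap\{x\ge r_j\}$. With $\kappa=\kappa_0$, define
$$U_0=\kappa B+\sum_j\chi_j\{\kappa(x-B)+M_j\},\qquad U=U_0+\sum_j\chi_j\,\omega_j(x,y/\epsilon_j).$$
The summands have disjoint, locally finite supports, so $U$ is smooth and $|U-U_0|\le\eta$.

*The Hessian.* Off these supports, $0\preceq\nabla^2U=\kappa\nabla^2B\preceq I$. On the support of $\chi_j$, we let the constants in $O(\cdot)$ depend on $j$ but not on $r_j$. We have $\nabla\chi_j=O(x^{-1})$, $\nabla^2\chi_j=O(x^{-2})$, $\nabla^2B=O(x^{-1})$ and $t=O(\sqrt x)$. Dropping the index,
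$$M_x=H-\tfrac12tH',\qquad M_y=\frac{\sqrt x\,H'}{\epsilon},$$
$$M_{xx}=-\frac{t(H'-tH'')}{4x},\qquad M_{xy}=\frac{H'-tH''}{2\epsilon\sqrt x},\qquad M_{yy}=\frac{H''}{\epsilon^2}.$$
So $M_{xx}$ and $M_{xy}$ are $O(x^{-1/2})$. The whole function multiplying $\chi_j$ in $U$ is $O(x^{3/2})$, with gradient $O(x^{1/2})$. On a unit vector $(a,\epsilon_jb)$, the Hessian of $U-\kappa B$ is therefore
$$\chi_j\big\{H''(t)b^2+\omega_{xx}a^2+2\omega_{xu}ab+\omega_{uu}b^2\big\}+O(x^{-1/2}).$$

Choose $r_j$ so large that the following hold for $x\ge r_j$:

- the error term is at most 1 in absolute value;
- $|t|\le1$ on the support of $\omega_j(x,y/\epsilon_j)$;
- $\rho(x)\ge5/\epsilon_j^2$.

On the support of $\omega_j(x,y/\epsilon_j)$, the expression in braces is at least $-1$ by (7). Elsewhere it is nonnegative, and it never exceeds $3/\epsilon_j^2$. Hence $-2I\preceq\nabla^2U\preceq\rho(|z|)I$ everywhere.

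*The Poincaré inequality.* Write $\mathcal D=z\cdot\nabla$. For $|z|\ge1$ we have $\mathcal DB\ge|z|/2$. On the support of $\chi_j$,
$$x\ge|z|/2,\qquad0\le B-x\le\gamma_j^2x,\qquad0\le\mathcal D\chi_j\le4,\qquad\mathcal DM_j=x(H+\tfrac12tH')\ge0.$$
As $M_j\ge0$, it follows that there
$$\mathcal DU_0\ge\kappa\{(1-\chi_j)\mathcal DB+\chi_jx-(B-x)\mathcal D\chi_j\}\ge\kappa(\tfrac12-4\gamma_j^2)|z|.$$
Thus $\mathcal DU_0\ge\kappa|z|/4$ for all $|z|\ge1$, and $e^{-U_0}$ is integrable. For $V=e^{\kappa B/8}$,
$$\frac{\Delta V-\nabla U_0\cdot\nabla V}{V}=\frac\kappa8\Big(\Delta B+\frac\kappa8|\nabla B|^2-\frac{\mathcal DU_0}{B}\Big).$$
The limit superior of this at infinity is at most $-\kappa^2/64$. So (P) holds for $U_0$, and hence for $U$.

*Escape.* On the open set $E_j=\{x>2r_j,\ |y|<\epsilon_j\sqrt x\}$ we have $\chi_j=1$ and $M_j=y^2/(2\epsilon_j^2)$. There $U$ is exactly the channel potential (3) for $(\epsilon_j,\omega_j)$.

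Let $j$ be active, and start the channel chain at a point for which (11) holds. Then $x_n-u_n^2\to\infty$, so $\inf_n(x_n-u_n^2)$ is almost surely finite. Translating the starting point by a multiple of $2\pi$ translates the whole path. After a large enough translation, $x_n-u_n^2>2r_j$ for all $n$ with positive probability. On that event the path stays in $E_j$ and tends to infinity. □

### 5.3 A nearly log-concave target

PROOF OF THEOREM 3: Write points of $\mathbb R^3$ as $(z,s)$, with $z\in\mathbb R^2$. The transverse coordinate of every channel is now $s$. Let $\kappa=\kappa_0/2$ and $c_j=(1+\gamma_j^2)^{1/2}\in(1,2)$. Define
$$Q=\kappa B(z)+s^4,\qquad \Phi_j=\kappa c_jx+\frac{s^2}{2\epsilon_j^2}+\omega_j(x,s/\epsilon_j)-b_j,$$
where $b_j=j+2+\sup_s\{s^2/(2\epsilon_j^2)-s^4\}$.

If $\Phi_j-Q\ge-1$, then $\kappa(c_jx-|z|)\ge j$, so that $z\in\mathcal C_j$ and $|z|\ge j$. The sets $\{\Phi_j-Q\ge-1\}$ are therefore disjoint and locally finite. This remains true if the $\omega_j$ are replaced by zero.

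Let σ be smooth and convex, with $\sigma(t)=0$ for $t\le-1$ and $\sigma(t)=t$ for $t\ge1$. Then $\sigma\ge0$ and $0\le\sigma'\le1$. We take a smoothed maximum of $Q$ and the $\Phi_j$:
$$U=Q+\sum_j\sigma(\Phi_j-Q).$$
Let $U_0$ be given by the same formula with the $\omega_j$ replaced by zero. Then $|U-U_0|\le\eta$ and $U_0\ge Q$. On the support of the $j$th summand,
$$\nabla^2U=(1-\sigma')\nabla^2Q+\sigma'\nabla^2\Phi_j+\sigma''\,\nabla(\Phi_j-Q)\nabla(\Phi_j-Q)^{\top}.$$
Since $Q$ is convex, (7) gives $\nabla^2U\succeq-I$. The same formula shows that $U_0$ is convex. Hence (P) holds for $U_0$ and for $U$.

On the open set $\{\Phi_j-Q>1\}$ we have $U=\Phi_j$. In the scheme for $\Phi_j$, the pair $(x_n,s_n)$ is a channel chain with tilt $\kappa c_j\le\kappa_0$, and $y_n$ is a centred Gaussian random walk. Let $j$ be active. From a suitable starting point, $x_n/n\to hv>0$, $y_n/n\to0$ and $s_n^4/n\to0$ almost surely. For $x\ge0$,
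$$\Phi_j-Q\ge\kappa(c_j-1)x-\kappa(1+|y|)-s^4-1-b_j.$$
The right side tends to infinity along the path. After translation of $x$ by a large multiple of $2\pi$, the path therefore stays in $\{x\ge0,\ \Phi_j-Q>1\}$ for ever with positive probability, and it tends to infinity. □

## 6 Conclusion

Under (S) and (P) alone, the θ-scheme with θ ≥ 1/2 and a small step always inherits geometric ergodicity in dimension one, and in no other dimension. Implicitness prevents the overshoot that makes the Euler scheme explode. It does not restore reversibility, and the resulting ratchet effect need not vanish with the step size.

Our targets have exponential tails along their channels, and the tilt $\kappa_0$ is obtained by compactness and is not explicit. We do not know whether a similar example satisfying (S) can have Gaussian or lighter tails. We have not treated the linearly implicit schemes or the implicit midpoint rule. Metropolis adjusted schemes preserve π and so cannot be transient in this way.

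## Appendix: proof of Lemma 2

### Preliminaries

For $x>0$ put $I_-(x)=\int_0^xe^U$ and $I_+(x)=\int_x^\infty e^{-U}$. As in Muckenhoupt (1972), apply (P) to the function which is zero on $(-\infty,0]$ and equals $I_-(t\wedge x)$ at $t>0$. By the Cauchy–Schwarz inequality, its variance is at least $\pi((-\infty,0])$ times its second moment. We obtain $I_-(x)I_+(x)\le C_0$ for all $x>0$.

The derivatives of $\log I_-$ and $-\log I_+$ are positive, with product $1/(I_-I_+)\ge1/C_0$. Their sum is therefore at least $2/\sqrt{C_0}$. For $0<x\le y$,
$$\{I_-(x)I_+(y)\}^2\le C_0^2\,\frac{I_-(x)}{I_-(y)}\,\frac{I_+(y)}{I_+(x)}\le C_0^2\,e^{-2(y-x)/\sqrt{C_0}}. \tag{12}$$

### Proof of statement 1

Suppose $x\ge2$ and $U'(x)=-D-2K$ with $D>0$. By (S), $U'\le-D$ on $[x-2,x]$. Then
$$I_-(x-1)\ge\tfrac12De^{U(x-1)},\qquad I_+(x-1)\ge e^{-U(x-1)},$$
so $D\le2C_0$. Hence $U'\ge-C_1$ on $[0,\infty)$ for some $C_1>0$.

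It follows that $I_-(x+1)\ge e^{U(x)-C_1}$ for $x\ge0$, and $I_+(y-1)\ge e^{-U(y)-C_1}$ for $y\ge2$. By (12), there is $\ell\ge2$ such that $U(x+\ell)-U(x)\ge1$ for all $x\ge0$. Take $M=K+C_1\ell+1$, which exceeds $C_1$.

### Proof of statement 2

Let $b=\min(U',M)$. This function is bounded on $[0,\infty)$, and $b(x)+Kx$ is nondecreasing.

For every $x\ge0$ there is $x'\in[x+1,x+\ell+1]$ with $\int_x^{x'}b\ge1$. Indeed, if $U'\le M$ on $[x,x+\ell]$, take $x'=x+\ell$. Otherwise $U'(t)>M$ at some $t$ in that interval. Then $b\ge M-K$ on $[t,t+1]$, and $x'=t+1$ gives an integral of at least $M-K-C_1\ell=1$. Iterating, we find $c_1,C_2>0$ with
$$\int_x^yb\ge2c_1(y-x)-C_2\qquad(0\le x\le y).$$

Let $k$ be a smooth probability density supported in $[1,2]$. Choose $r\in(0,1]$ with $3Kr\le c_1$, and put
$$\beta(z)=\int k(t)\,b(z-rt)\,dt-3Kr\qquad(z\ge2).$$
Then $\beta\le M$, and β is smooth with β and $\beta'$ bounded. If $|x-z|\le r$ and $t\in[1,2]$, then $0\le x-(z-rt)\le3r$. Hence $\beta(z)\le b(x)\le U'(x)$.

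### Proof of statement 3

By construction, $\int_x^y\beta\ge c_1(y-x)-C_2$ for $2\le x\le y$. So
$$g(z)=\int_z^\infty\exp\Big(-\int_z^t\beta\Big)dt\qquad(z\ge2)$$
lies between $1/M$ and $e^{C_2}/c_1$. It satisfies $g'-\beta g=-1$, so $g'$ and $g''$ are bounded. Extend $g$ to a $C^2$ function on $\mathbb R$ lying between two positive constants, with $g'$ and $g''$ bounded. Let $f_0(z)=\int_0^zg$.

It remains to arrange that $f(z)-z$ is bounded. For $N\ge1$ put
$$\Lambda(s)=\int k(t)\,f_0^{-1}(s-Nt)\,dt,\qquad f=\Lambda\circ f_0.$$
Then $c_3\le\Lambda'\le C_3$, with positive constants independent of $N$. Moving derivatives onto $k$ gives $\Lambda''=O(N^{-1})$ and $\Lambda'''=O(N^{-2})$, uniformly. Also $|\Lambda-f_0^{-1}|\le2NC_3$. So $f$ is increasing, and $f(z)-z$, $f'$, $f''$ and $f'''$ are bounded. Finally, on $[2,\infty)$,
$$f''-\beta f'=-\Lambda'(f_0)+\Lambda''(f_0)\,g^2\le-c_3/2$$
when $N$ is large. □
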